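# On the Capacity of Insertion Channels with Long Bursts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $q$-ary channel in which each transmitted symbol is followed, with probability $\alpha$, by an unmarked burst of $B$ uniform symbols. The mean of $B$ may be infinite. For every law with a nonincreasing mass function and $\mathbb E\log B<\infty$, we obtain the capacity from a scalar integral equation, with an additive error $O(\alpha\log(q/\alpha))$ that is uniform in the law. For Pareto bursts of tail exponent $\gamma$ the solution has a closed form, and for small $\alpha$ the capacity drops to exactly zero at $\gamma\sim\alpha/(e\log q)$. For arbitrary $\alpha$, we determine the capacity within constant factors under a regularity condition on the positions of the transmitted symbols. For repeated Pareto bursts, this gives the exact zero-capacity threshold when $\gamma$ is slightly below $1/2$. When $1/2\le\gamma<1$, their capacity is always positive, yet i.i.d. uniform inputs have rate zero for $\alpha$ near one.

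## I. Introduction

Insertion errors arise in DNA storage and in links whose transmitter is only intermittently active. They often come in bursts, and insertion lengths measured in genomes are well fitted by power laws with infinite mean [1]. Dobrushin's coding theorem [2] assumes a finite expected output length, and the recent extension in [3] assumes an output entropy linear in the block length. Neither covers such bursts.

Sharp capacity results mostly concern short, rare errors. Kanoria and Montanari [4] expanded the deletion capacity at small deletion probability. Tegin and Duman [5], our starting point, treated single-bit insertions. They found a capacity of $1+\alpha\log_2\alpha+O(\alpha)$ bits, with Bernoulli$(1/2)$ inputs optimal through the linear term. More recently, the list-decoding capacity for worst-case insertions was determined [6], and uniform inputs were shown to have positive rate on every nontrivial deletion channel [7]. For longer idle periods there are bounds for geometric gaps [8] and results on a single packet sent at an unknown time [9].

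We ask what the capacity is when bursts can be long, when it is zero, and whether uniform inputs remain good. In our channel, each $q$-ary input symbol is independently followed, with probability $\alpha$, by $B\ge1$ uniform symbols. The case $q=2$, $B=1$ is the channel of [5]. The capacity $C$ is measured in nats per input symbol.

For an integrable random variable $b\ge0$ with tail $\bar F(s)=\mathbb P(b>s)$, let $m$ be the unique positive solution of

$$m(s)=1-\int_0^s\frac{\bar F(t)\,dt}{1+\bar F(t)\int_0^t dr/m(r)},\qquad\text{and put}\quad \Psi(b)=\lim_{s\to\infty}m(s).\tag{1}$$

**Theorem 1.** *Let $0<\alpha<1$ and $\mathbb E\log B<\infty$. Suppose that $j\,\mathbb P(B=j)\le\kappa$ for all $j$, where $\kappa\ge1$; a nonincreasing mass function has $\kappa=1$. Then*

$$\big|C-\Psi(\alpha\log_qB)\log q\big|\le\alpha\log\frac{44\,\kappa\, q^3}{\alpha^2}.$$

*The lower bound is achieved by i.i.d. uniform inputs.*

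Call $B$ *Pareto with exponent $\gamma>0$* if $\mathbb P(B\ge j)=j^{-\gamma}$ for $j\ge1$. Define

$$f(a)=\exp\Big(-\int_0^1\frac{dx}{a+x\log x}\Big)\ \text{ for } a>1/e,\qquad f(a)=0\ \text{ for } a\le1/e.$$

**Corollary 1.** *Up to an additive $O(\alpha\log(q/\alpha))$ with an absolute constant,*

- *$C=e^{-\alpha\log_qB_{\max}}\log q$ if $B$ is uniform on $\{1,\dots,B_{\max}\}$;*
- *$C=f\big((\gamma\log q)/\alpha\big)\log q$ if $B$ is Pareto with exponent $\gamma$.*

The vanishing of $f$ reflects a true phase transition, although no transmitted symbol is ever lost or altered.

**Theorem 2.** *There are absolute constants $\alpha_0,K>0$ such that the following holds. Let $B$ be Pareto, $\alpha\le\alpha_0$, $a=(\gamma\log q)/\alpha\le1$ and $\delta=K\alpha\log(1/\alpha)$. Then*

$$(1-\delta)f\big((1-\delta)a\big)\le\frac{C}{\log q}\le(1+\delta)f\big((1+\delta)a\big).$$

*In particular, $C=0$ if $(1+\delta)a\le1/e$, and $C>0$ if $(1-\delta)a>1/e$.*

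When insertions are frequent, these estimates say little. For that regime we allow any i.i.d. numbers of inserted symbols. We also allow substitutions: a transmitted symbol is kept with probability $\theta\in(0,1]$ and is otherwise redrawn uniformly. Let $u_t$ be the probability that the position $t$ places after a transmitted symbol also holds a transmitted symbol, with $u_0=1$. Put

$$\sigma=\theta\sqrt{q-1},\qquad N(t)=\sum_{s=0}^tu_s,\qquad R=\inf\Big\{r:\ \sigma^2\sum_{t=1}^ru_t^2>1\Big\}.$$

**Theorem 3.** *For every $q\ge2$ and $\kappa\ge1$ there are $\beta>1/2$ and $c_1,c_2>0$ such that, whenever*

$$\kappa^{-1}(s/t)^{\beta}\le u_t/u_s\le\kappa\qquad(1\le s\le t),\tag{2}$$

*we have $c_1/N(R)\le C\le c_2/N(R)$, where $N(\infty)=\infty$. In particular, under (2), $C>0$ if and only if $\sigma^2\sum_{t\ge1}u_t^2>1$.*

In the *repeated Pareto channel*, a new Pareto burst starts with probability $\alpha$ after each transmitted symbol and again after each burst, and $\theta=1$.

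**Corollary 2.** *For each $q$ there is $\gamma_0<1/2$ such that the repeated Pareto channel satisfies the following, with constants depending on $q$ and $\gamma$.*

1. *If $\gamma_0<\gamma<1/2$, the equation $(q-1)\sum_{t\ge1}u_t^2=1$ has a unique root $\alpha_c\in(0,1)$. The capacity is zero exactly when $\alpha\ge\alpha_c$, and $C\asymp(\alpha_c-\alpha)^{\gamma/(1-2\gamma)}$ as $\alpha\uparrow\alpha_c$.*
2. *If $1/2\le\gamma<1$, then $C>0$ for every $\alpha<1$, but i.i.d. uniform inputs have rate zero for all $\alpha$ close enough to one.*
3. *If $1/2<\gamma<1$, then $C\asymp(1-\alpha)^{1/(2\gamma-1)}$ as $\alpha\uparrow1$.*

Theorem 1 is informative when $\log B$ is much larger than $\log(1/\alpha)$, and it does not refine [5] for a fixed burst law. The proof of Theorem 3 gives only a very small value of $\beta-1/2$, and hence of $1/2-\gamma_0$. Some restriction is necessary: for small $\alpha$, the zero-capacity channels of Theorem 2 have $\sigma^2\sum u_t^2>1$.

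Several ideas come from other settings. Discarding fragments too short to pay for their location is the mechanism of torn-paper coding [10], whose capacity has the exponential form of our first example. The recursion behind (1) is the Derrida–Retaux model [11]. Its solvable family of laws and the first integral in Lemma 8 are known from [11], [12]. The contribution here is to show that this recursion computes a channel capacity.

The sum $\sum u_t^2$ comes from the detection of a hidden renewal process [13], [14], and Lemma 5 follows Birkner's conditioning argument [15]. The statistic in Section V is modeled on [16], [17], and its moment expansion on [18]. See [19] for a second-moment comparison like Theorem 3 for planar directed polymers.

Section II gives preliminaries, and Section III relates the rate to a selection problem. Section IV proves Theorems 1 and 2, Section V proves Theorem 3, and Section VI concludes.

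*Notation:* Logarithms are natural unless a base is shown, $h$ is binary entropy, and $\mathrm{Exp}(a)$ is exponential with rate $a$. We write $x\lesssim y$ if $x$ is at most a constant times $y$, and $x\asymp y$ if also $y\lesssim x$.

## II. Preliminaries

Let $T_i-1$ be the number of symbols inserted after $X_i$, and put $\tau_0=0$ and $\tau_i=T_1+\dots+T_i$. The $T_i$ are i.i.d., and we always assume $\mathbb E\log T<\infty$. The output $Y$ occupies positions $0,\dots,\tau_n-1$, and the input occupies $\tau=\{\tau_0,\dots,\tau_{n-1}\}$. Thus $u$ is the renewal sequence of $T$.

For a positive integer variable $Z$, comparison with the weights $1/(2z^2)$ gives

$$H(Z)\le1+2\,\mathbb E\log Z.\tag{3}$$

The maximum of $n$ i.i.d. integrable variables has mean $o(n)$. Hence $H(\tau_n)=o(n)$.

**Lemma 4.** *We have $C=\lim_n\frac1n\max I(X^n;Y)$. Uniform random codes achieve $\limsup_n\frac1nI(X^n;Y)$ evaluated at uniform $X^n$.*

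*Proof.* Fano's inequality gives $C\le\liminf\frac1n\max I(X^n;Y)$. Conversely, send $k$ independent copies of $X^n$, and let $Z$ list their output lengths. The information densities satisfy
$$i(X;Y)\ge i(X;Y,Z)+\log P(Z\mid Y).$$
Moreover, $P(Z\mid Y)\ge e^{-k\epsilon}P(Z)$ except with probability at most $e^{-k\epsilon}$. Both $i(X;Y,Z)$ and $\log P(Z)$ are i.i.d. sums. By the law of large numbers and Shannon's random coding bound, every rate below $(I(X^n;Y)-H(\tau_n))/n$ is achievable. One additional shorter block handles lengths not divisible by $n$. ∎

We use two facts about the renewal sequence $v$ of a positive integer step $J$. First, Wald's identity for the truncated steps gives

$$\frac{t}{\mathbb E\min(J,t)}\le\sum_{s<t}v_s\le\frac{2t}{\mathbb E\min(J,t)}.\tag{4}$$

Second, $v$ is nonincreasing if $a_j=\mathbb P(J>j)$, $j\ge0$, is positive and log-convex. Indeed, $(1-z)\sum v_tz^t=1/\sum a_jz^j$, and Kaluza's theorem [20] says that all nonconstant coefficients of this reciprocal are nonpositive.

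## III. Decomposing the Rate: Which Segments Are Worth Locating

**Lemma 5.** *Let $\tau'$ be an independent copy of $\tau$. For every input law,*
$$I(X^n;Y)\le\mathbb E_\tau\log\mathbb E_{\tau'}(1+\sigma^2)^{|\tau\cap\tau'|}+o(n).$$

*Proof.* Append infinitely many uniform symbols to $Y$ to obtain $\tilde Y$. Then $I(X^n;Y)\le I(X^n;\tilde Y)+H(\tau_n)$. Given the input $x$, the density of $\tilde Y$ relative to uniform noise is
$$L_x(y)=\mathbb E_{\tau'}\prod_{i<n}\Big(1+\theta\big(q\mathbf 1\{y_{\tau'_i}=x_{i+1}\}-1\big)\Big).$$
Therefore $I(X^n;\tilde Y)\le\mathbb E\log L_X(\tilde Y)$. Apply Jensen's inequality conditionally on $(X,\tau)$. The output symbols are then independent. A factor has mean one if $\tau_i'\notin\tau$, and mean at most $1+\sigma^2$ otherwise. ∎

Until Section V we take $\theta=1$, so that $1+\sigma^2=q$. The bursts cut the input into $k$ *segments*, and $k/n\to\alpha$. Segment $i$ has length $G_i$ and is followed by a burst of length $B_i$. The $G_i$ are i.i.d. geometric with mean $1/\alpha$, except that the last segment is cut short. Put $G(S)=\sum_{i\in S}G_i$.

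**Lemma 6.** *Let $Z$ be a function of the insertion pattern that specifies the input and output positions of a set $S$ of segments. For uniform input,*
$$I(X^n;Y)\ge\mathbb E\,G(S)\log q-H(Z).$$

*Proof.* The variable $Z$ is independent of the input, and $(Y,Z)$ reveals $G(S)$ specified input symbols. Now use $I(X^n;Y)\ge I(X^n;Y,Z)-H(Z)$. ∎

Locating a segment costs roughly the logarithm of the longest burst since the previously located one. This leads to the following problem. Item $i$ carries a *prize* $g_i\ge0$, and a barrier of *height* $b_i\ge0$ separates it from item $i+1$. For nonempty $S=\{i_1<\dots<i_r\}$, put

$$b_l^*=\max_{i_l\le i<i_{l+1}}b_i,\qquad \mathrm{val}(S)=\sum_{i\in S}g_i-\sum_{l<r}b_l^*,\qquad \mathrm{OPT}_k=\max_{S\subset\{1,\dots,k\}}\mathrm{val}(S).$$

In the channel, the $l$th gap of $S$ contains $j_l=i_{l+1}-i_l$ bursts. We write $\Sigma_l$ for their total length and $B_l^*$ for their largest length. Note that $\prod_lj_l\le2^k$.

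## IV. Capacity Approximation for Small Insertion Probabilities

### A. Calculation of the Optimum

**Lemma 7.** *For independent i.i.d. integrable sequences of prizes and heights, $\mathrm{OPT}_k/k$ converges almost surely to a constant $\Lambda(g,b)$. This constant is homogeneous of degree one, nondecreasing in $g$ and nonincreasing in $b$. Under any coupling,*

$$|\Lambda(g,b)-\Lambda(g',b')|\le\mathbb E|g-g'|+\mathbb E|b-b'|.\tag{5}$$

*If $g\sim\mathrm{Exp}(1)$, then $\Lambda(g,b)=\Psi(b)$.*

*Proof.* The gaps of a set are disjoint. Changing prizes and heights therefore changes $\mathrm{OPT}_k$ by at most the sum of the absolute changes. This gives (5) once the limit exists, and homogeneity and monotonicity are immediate. The case $b\equiv0$ is trivial.

For a finite string of items with all internal heights at most $s$, let $V_s=(\mathrm{OPT}-s)^+$. Two rules hold:

- For $t\ge s$, the same string has $V_t=(V_s-(t-s))^+$.
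- If such strings are joined by barriers of height $s$, their values $V_s$ add. This is because a set meeting $j$ of the strings pays $(j-1)s$ between them.

Fix $s$ with $\bar F(s)>0$, and cut the items into i.i.d. *clusters* at the barriers higher than $s$. The second rule and the law of large numbers show that the problem with heights $\min(b_i,s)$ has the limit
$$m(s)=\bar F(s)\,\mathbb EV_s,$$
where $V_s$ is the value of one cluster. Truncation changes the optimum by at most $\sum(b_i-s)^+$. Letting $s$ increase to the essential supremum of $b$ shows that $\Lambda$ exists and equals $\lim m(s)$.

Now let $g\sim\mathrm{Exp}(1)$, and first suppose that $b$ lies on a grid. We claim that $\mathbb P(V_s>x)=pe^{-x/\mu}$ for $x\ge0$, for some $p=p(s)$ and $\mu=\mu(s)$. Put $y=(1-p)/(p\bar F)$, and note that $m=\bar Fp\mu$. In terms of $\varphi(z)=\mathbb Ee^{-zV_s}$, the claim reads

$$\frac{\varphi(z)}{\bar F\,(1-\varphi(z))}=y+\frac1{mz}.\tag{6}$$

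Before any items are joined, this holds with $\bar F=m=1$ and $y=0$.

At a grid point, $\bar F$ is multiplied by some $\omega\in(0,1]$. A new cluster is then a geometric number of old clusters, with mean $1/\omega$. Thus $\varphi$ becomes $\omega\varphi/(1-(1-\omega)\varphi)$, and the left side of (6) is unchanged. The claim persists with the same $m$ and $y$.

Between grid points, the first rule keeps $\mu$ fixed and gives $p'=-p/\mu$. Hence

$$m'=-\bar Fp=-\frac{\bar F}{1+\bar Fy},\qquad y'=\frac1m.\tag{7}$$

This is (1). Once $\bar F$ vanishes, we extend $m$ as a constant.

For a general law, round $b$ up to finer and finer grids. The functions $m$ converge uniformly by (5). They satisfy $m(s)\ge\mathbb E(g-s)^+=e^{-s}$, as one sees by selecting all prizes above $s$. Dominated convergence gives (1). The positive solution is unique because (7) is locally Lipschitz in $(m,y)$. ∎

For the random $k$ of the channel, $\mathbb E\,\mathrm{OPT}_k=n\alpha\Lambda+o(n)$, since $0\le\mathrm{OPT}_k\le g_1+\dots+g_n$ gives uniform integrability. Requiring $1\in S$ costs at most the largest height, and cutting the last segment costs at most the largest prize. Both have mean $o(n)$. From now on, all sets $S$ contain $1$.

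**Lemma 8.** *We have $\Psi(\mathrm{Exp}(a))=f(a)$. For $\eta\ge0$, we have $\Psi(\eta+\mathrm{Exp}(a))\ge e^{-\eta}f(ae^{-\eta})$.*

*Proof.* On $[0,\eta]$, (7) gives $m=e^{-s}$ and $y=e^s-1$. For $s\ge\eta$, put $p=1/(1+\bar Fy)$ and $x=\bar Fp/m$. Since $\bar F'=-a\bar F$,
$$(\log m)'=-x,\qquad p'=ap(1-p)-px,\qquad x'=-apx,$$
with $p(\eta)=e^{-\eta}$ and $x(\eta)=1$. The quantity $a(1-p)/x+\log x$ is conserved, so
$$ap=P(x):=a-a(1-e^{-\eta})x+x\log x.$$
Thus $x$ decreases to the largest zero $x_*$ of $xP(x)$ in $[0,1)$, and
$$\log m(\infty)=-\eta-\int_{x_*}^1\frac{dx}{P(x)}.$$
The integral diverges if $x_*>0$. Both statements follow, because $\min x\log x=-1/e$ and $P(x)\ge ae^{-\eta}+x\log x$. ∎

Put $\nu=-\log(1-\alpha)\in[\alpha,\alpha/(1-\alpha)]$, and realize $G=\lceil g/\nu\rceil$ with $g\sim\mathrm{Exp}(1)$. Then $\mathbb E|\alpha G-g|\le2\alpha$. By (5), the quantity $\Phi=\alpha\Lambda(G\log q,\log B)$ satisfies

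$$|\Phi-\Psi(\alpha\log_qB)\log q|\le2\alpha\log q.\tag{8}$$

### B. Achievability

**Lemma 9.** *Uniform inputs achieve $\Phi-\alpha\log(16eq/\alpha^2)$.*

*Proof.* Let $S$ be optimal for the prizes $G_i\log q$ and heights $\log B_i$. Let $Z$ consist of all segment lengths, the set $S$, and the totals $\Sigma_l$. The first two parts have entropy at most $nh(\alpha)+\mathbb Ek\log2$.

Describe each $\Sigma_l$ using the weights $\frac\alpha2t^{-1-\alpha}$, $t\ge1$, whose sum is at most one. Since $\Sigma_l\le j_lB_l^*$, the total description length is at most
$$k\log(8/\alpha)+(1+\alpha)\sum_l\log B_l^*.$$
The optimal value is nonnegative, so $\sum_l\log B_l^*\le n\log q$. Lemma 6 now gives
$$I(X^n;Y)\ge\mathbb E\,\mathrm{val}(S)-nh(\alpha)-\mathbb Ek\log(16/\alpha)-n\alpha\log q.$$
Use $h(\alpha)\le\alpha\log(e/\alpha)$ and Lemma 4. ∎

### C. Converse

**Lemma 10.** *Under the assumptions of Theorem 1, $C\le\Phi+\alpha\log(4e\kappa/\alpha^2)$.*

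*Proof.* Given $\tau$, let $\rho_S$ be the probability that $\tau'$ meets the output interval of every segment in $S$. Splitting according to the set of segments met gives

$$\mathbb E_{\tau'}q^{|\tau\cap\tau'|}\le\sum_Sq^{G(S)}\rho_S\le e^{\mathrm{OPT}_k}\sum_S\rho_S\prod_lB_l^*.\tag{9}$$

Condition on the segment lengths, and fix $S$ with $|S|=r$. Then $\rho_S$ depends only on the vector $(\Sigma_l)$, and different gaps are independent. Conditioning on all but one burst of a gap shows that, for every $t$,
$$\mathbb E[B_l^*;\,\Sigma_l=t]\le j_l\sup_j j\,\mathbb P(B=j)\le\kappa j_l.$$

For fixed $\tau'$, at most $\binom n{r-1}\prod_iG_i$ vectors $(\Sigma_l)$ make all segments of $S$ meet $\tau'$. Indeed, such a vector is determined by choosing, for each selected segment after the first, one point of $\tau'$ and its offset in that segment. Therefore
$$\mathbb E\Big[\rho_S\prod_lB_l^*\Big]\le(2\kappa)^k\binom n{r-1}\prod_iG_i.$$

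We have $\prod_iG_i\le(n/k)^k$ and $\sum_S\binom n{|S|-1}=\binom{n+k-1}{k-1}\le(2en/k)^k$. Lemma 5 and Jensen's inequality yield
$$I(X^n;Y)\le\mathbb E\,\mathrm{OPT}_k+\mathbb E\big[k\log(4e\kappa n^2/k^2)\big]+o(n).$$
Divide by $n$ and use $k/n\to\alpha$. ∎

Lemmas 9 and 10 and (8) prove **Theorem 1**.

For **Corollary 1**, a constant height $s$ has $\Psi=e^{-s}$, and a uniform burst satisfies $\mathbb E\log(B_{\max}/B)\le1$. A Pareto burst can be written $B=\lfloor e^b\rfloor$ with $b\sim\mathrm{Exp}(\gamma)$, so that $|\log B-b|\le\log2$. Apply (5) and Lemma 8.

### D. The Threshold for Pareto Bursts

To prove Theorem 2, we must charge error terms only to the selected segments. Write $B_i=\lfloor e^{b_i}\rfloor$ as above, and note that $\gamma\le\alpha/\log2$. Put $d_l=\sum_{i_l<i\le i_{l+1}}G_i$. Using the uncut infinite sequences, define
$$\Xi=\sum_{S\ni1,\ S\text{ finite}}\ \prod_l\frac{\alpha d_l}3e^{-3\gamma b_l^*}.$$
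In a gap with $j$ bursts, $\alpha d_l$ has mean $j$, and $e^{-\gamma b_l^*}$ is an independent minimum of $j$ uniform variables. Since
$$\sum_{j\ge1}\frac j3\cdot\frac6{(j+1)(j+2)(j+3)}=\frac12,$$
we obtain $\mathbb E\,\Xi=2$.

*Lower bound.* Specify $S$ by $|S|$, $G_1$ and the triples $(d_l,G_{i_{l+1}},\Sigma_l)$. Describe a triple using the weight $\frac1{2d^2}\cdot\frac1d\cdot\frac\alpha2\Sigma^{-1-\alpha}$, which is legitimate because $G_{i_{l+1}}\le d_l$. As $\Sigma_l\le d_le^{b_l^*}$, this costs at most $5\log d_l+(1+\alpha)b_l^*+\log(4/\alpha)$.

Each term of $\Xi$ is at most $\Xi$, so
$$\sum_l\log d_l\le\log\Xi+\sum_l\big(3\gamma b_l^*+\log(3/\alpha)\big).$$
The whole description therefore costs at most
$$2\log n+5\log\Xi+\sum_l\big[(1+\alpha+15\gamma)b_l^*+\log(972/\alpha^6)\big].$$
Choose $S$ optimally for the heights in brackets. Lemmas 6 and 8, with $G\ge g/\nu$, give
$$\frac C{\log q}\ge\frac\alpha\nu e^{-\eta}f\Big(\frac{\alpha ae^{-\eta}}{\nu(1+\alpha+15\gamma)}\Big),\qquad\eta=\nu\log_q\frac{972}{\alpha^6}.$$

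*Upper bound.* We have $\mathbb P(T>j)=\alpha j^{-\gamma}$ for $j\ge1$. This tail, including its value $1$ at $j=0$, is log-convex when $\alpha\le2^{-\gamma}$, so $u$ is nonincreasing. The identity $\sum_{j\le t}\mathbb P(T>j)u_{t-j}=1$ then gives $u_t\le t^{\gamma-1}/\alpha$.

Points of consecutive selected segments are more than $e^{b_l^*}$ apart. The strong Markov property therefore gives
$$\rho_S\le\prod_l\frac{d_l}{\alpha}e^{-(1-\gamma)b_l^*}.$$
Insert this in the first inequality of (9). The sum is at most $\Xi\,e^{\mathrm{OPT}_k}$, where the prizes are now $G_i\log q+\log(3/\alpha^2)$ and the heights are $(1-4\gamma)b_i$. Since $\alpha G\le g+\alpha$, Lemma 5 yields
$$\frac C{\log q}\le\Lambda\big(g+\eta',\mathrm{Exp}(a')\big),\qquad a'=\frac a{1-4\gamma},\quad\eta'=\alpha\log_q\frac{3q}{\alpha^2}.$$

Cut the items into clusters at the barriers higher than $\eta'$, and waive all costs inside clusters. Subtract $\eta'$ from each remaining barrier and from the total prize of each cluster. The subtraction changes every value by exactly $\eta'$. The new heights are again $\mathrm{Exp}(a')$. The new prizes are independent of them and satisfy, in law,
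$$V=g+W,\qquad W=\xi(\eta'+V').$$
Here $g,\xi,V'$ are independent, $V'$ is a copy of $V$, and $\xi$ is Bernoulli with mean at most $a'\eta'$.

Put $\epsilon=a'\eta'e^{\eta'}<1$. We claim that $\mathbb P(V>x)\le e^{-(1-\epsilon)x}$. If $V'$ has this bound, then $\mathbb P(W>t)\le\epsilon e^{-(1-\epsilon)t}$, and so
$$\mathbb P(V>x)=e^{-x}\Big(1+\int_0^xe^t\,\mathbb P(W>t)\,dt\Big)\le e^{-(1-\epsilon)x}.$$
The claim follows by induction on a cap for the cluster size and monotone convergence. Monotonicity and homogeneity of $\Lambda$ now give
$$\frac C{\log q}\le\frac1{1-\epsilon}f\Big(\frac{a'}{1-\epsilon}\Big).$$

All correction factors in the two bounds are $1+O(\alpha\log(1/\alpha))$, uniformly in $q$, and $f$ is nondecreasing. This proves **Theorem 2**. ∎

## V. Capacity Approximation for Arbitrary Insertion Probabilities

Assume (2) with $1/2<\beta\le0.55$. The value of $\beta$ is fixed at the end of Section V-B. In Sections V-A to V-C, implied constants depend only on $q$ and $\kappa$.

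Put $w_t=\sigma u_t$ for $t\ge1$, and $w_0=w_1$. If $R<\infty$, then $\sum_{t=1}^Ru_t\ge\sigma^{-2}\ge1/(q-1)$. Together with (2), this gives

$$\sum_{r=1}^tw_r^p\lesssim tw_t^p\quad(1\le p\le7/4),\qquad N(t)\asymp tu_t\quad(t\ge R).\tag{10}$$

Our code puts information in the length of a run of zeros. The receiver will estimate this length without locating any transmitted symbol.

### A. Calculation of the Overlap Term

Suppose $R<\infty$, and let $L$ be a large integer. The receiver can lower $\theta$ by randomizing output symbols. For achievability we may therefore replace $R$ by $\max(R,L)$, which changes $N(R)$ by a factor of at most $L+1$, and assume that
$$\sum_{t=1}^Rw_t^2=1.$$
Let $U$ be the renewal sequence of this step law, and put $\bar U(t)=\sum_{d\le t}U(d)$.

Let $D=AR$ for a positive integer $A$. A *chain* is a nonempty set of integers with diameter at most $D$ and consecutive gaps at most $R$. For a finite set $F$, let $w(F)$ be the product of $w_t$ over its consecutive gaps $t$. By (2), $\sum_{t\le R}tw_t^2\asymp R^2w_R^2$, so (4) gives

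$$\mathcal U:=\sum_{\text{chains }I,\ \min I=0}w(I)^2=\bar U(D)\asymp\frac A{Rw_R^2}.\tag{11}$$

Put $c_q=(q-2)/\sqrt{q-1}$, with the convention $0^0=1$, and define
$$\mathcal T=\sum w(I)w(J)w(F)\,c_q^{|I\cap J\cap F|}.$$
The sum is over triples modulo common translation, where $I,J$ are chains with intersecting convex hulls, $F\ne\emptyset$, and $I\triangle J\subset F\subset I\cup J$.

**Lemma 11.** *There is $L=L(q,\kappa)$ such that, if $L^{2\beta-1}\le2$, then $\mathcal T\lesssim A^2e^{2AL}\,\mathcal U/w_R$.*

*Proof.* Put $r_0=R/L$ and $\psi(t)=tw_t^2\bar U(t)$. For $t\le r_0$, (2) gives
$$\sum_{s=t}^Rw_s^2\gtrsim tw_t^2\int_1^Lx^{-2\beta}dx\ge\tfrac12tw_t^2\log L.$$
By (4), $\psi(t)\lesssim1/\log L$ in this range. Both $w_t$ and $\bar U(t)/t$ are nonincreasing up to constants, so for all $t\ge1$,

$$\psi(t)\lesssim(1+t/r_0)^2/\log L.\tag{12}$$

*Decomposition.* Every point of $I\cup J$ lies in at least two of the three sets. Split these points into *stretches*. A stretch is either one point lying in all three sets, or a maximal consecutive group lying in exactly the same two sets. The internal gaps of a double stretch of span $d$ have total weight at most $U(d)$.

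Suppose a stretch starts at distance $r\ge1$ from the end of the previous one. If it is a double stretch of span $d$, the absent set was present at the end of the previous stretch, so it has *lag* $\Delta=r+d$. After a triple point, set $\Delta=0$.

From lag $\Delta$, a new double stretch contributes at most $w_rw_{r+\Delta}U(d)$, with at most three choices of pair. A new triple point contributes $c_qw_r^2w_{r+\Delta}$, with $r\le R$. Accordingly, define
$$(\mathcal K\phi)(\Delta)=3\sum_{r\ge1,\,d\ge0}w_rw_{r+\Delta}U(d)e^{-(r+d)/r_0}\phi(r+d)+c_q\sum_{r=1}^Rw_r^2w_{r+\Delta}\,\phi(0).$$

*Contraction.* Take $\phi(\Delta)=w_\Delta^{3/4}$. The second sum is $\lesssim w_1\phi(\Delta)$, and $w_1^2\le\psi(1)\lesssim1/\log L$.

In the first sum, temporarily replace the exponential by the restriction $r+d\le z$. Group the terms by the integer $i$ for which $2^{-i-1}<w_{r+d}\le2^{-i}$, and let $t_i$ be the largest value of $r+d$ in group $i$. For $p\in\{0,1/2\}$ we have $w_{r+\Delta}\le\kappa w_r^pw_\Delta^{1-p}$. By (10), group $i$ contributes at most a constant times
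$$\bar U(t_i)\,t_iw_{t_i}^{1+p}\,w_\Delta^{1-p}\,w_{t_i}^{3/4}=\psi(t_i)\,\phi(\Delta)\,(w_\Delta/w_{t_i})^{1/4-p}.$$
Choosing the better $p$ in each group gives two geometric series. By (12), their sum is $\lesssim\phi(\Delta)(1+z/r_0)^2/\log L$. Averaging over $z\sim\mathrm{Exp}(1/r_0)$ restores the exponential. Thus $\mathcal K\phi\le\phi/2$ for sufficiently large $L$.

*Summation.* A triple has diameter at most $2D$. Hence all continuations from lag $\Delta$, including the empty one, have total weight at most
$$e^{2D/r_0}\sum_{i\ge0}\big(\mathcal K^i\mathbf 1_{[0,2D]}\big)(\Delta)\lesssim e^{2AL}(w_\Delta/w_{2D})^{3/4}.$$
For $\Delta=0$ this is $\lesssim e^{2AL}/w_{2D}$, since $w_1\le1$.

It remains to count the beginning. The first stretch is either a triple point, or a double stretch of total weight $\lesssim\mathcal U$. In the latter case the absent set has no earlier point. The second stretch then contributes $c_qw_r^2$ with $r\le R$ if it is triple, and at most $w_rU(d)$ if it is double. Using (10) with $p=7/4$, and then (11), we get
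$$\mathcal T\lesssim e^{2AL}\,\mathcal U\big(1/w_{2D}+\mathcal UDw_{2D}\big)\lesssim A^2e^{2AL}\,\mathcal U/w_R.\qquad∎$$

### B. Achievability

Let $\ell=\Gamma R$ for an integer $\Gamma\ge L$, and put $n=\lceil20N(\ell)\rceil$. Then $\sigma n\asymp\ell w_\ell$. Markov's inequality, (4) and (10) give

$$\mathbb P(\tau_n<\ell)\le\frac1{20},\qquad\mathbb P(\tau_{2n}\ge x\ell)\le\frac{2n\,\mathbb E\min(T,x\ell)}{x\ell}\lesssim x^{-0.45}\quad(x=1,2,\dots).\tag{13}$$

Fix $j\le n$ and an offset $0\le o<\ell$. Suppose zeros are transmitted at positions $o+\tau_0,\dots,o+\tau_{j-1}$, and all other output symbols are independent and uniform. For an integer $W\ge2$, define
$$\zeta_t=\frac{q\mathbf 1\{Y_t=0\}-1}{\sqrt{q-1}},\qquad\zeta_I=\prod_{t\in I}\zeta_t,\qquad\hat\jmath=\frac1{\sigma\mathcal U}\sum_{\substack{\text{chains }I\\0\le\min I<W\ell}}w(I)\zeta_I.$$

**Lemma 12.** *Under the assumption of Lemma 11,*
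$$\mathbb E(\hat\jmath-j)^2\lesssim n^2\big(W^{-0.45}+W\Gamma^{2\beta-1}/A+Ae^{2AL}\Gamma^{-0.45}\big).$$

*Proof.* The mean of $\zeta_F$ is $\sigma^{|F|}$ times the probability that every point of $F$ holds one of the $j$ zeros. For $F\ne\emptyset$, summing over the index of the zero at $\min F$ gives $\sum_t\mathbb E\zeta_{t+F}\le j\sigma w(F)$. Also $\zeta_t^2=1+c_q\zeta_t$, so
$$\zeta_I\zeta_J=\sum_{I\triangle J\subset F\subset I\cup J}c_q^{|I\cap J\cap F|}\zeta_F.$$

The expansion of $\mathbb E(\sigma\mathcal U\hat\jmath)^2$ has three kinds of terms:

- Pairs with disjoint convex hulls contribute at most $2\binom j2\sigma^2\mathcal U^2$. This follows by fixing the indices of the zeros at the two minima and applying the Markov property at the later one.
- Terms with $F=\emptyset$ have $I=J$ and contribute $W\ell\,\mathcal U$.
- The remaining terms contribute at most $j\sigma\mathcal T$.

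By (2), (11) and Lemma 11,

$$\mathbb E\hat\jmath^2-j^2\lesssim n^2\big(W\Gamma^{2\beta-1}/A+Ae^{2AL}\Gamma^{-0.45}\big).\tag{14}$$

For the mean, draw a chain $I$ with minimum $0$ with probability $w(I)^2/\mathcal U$. Condition an infinite copy of the renewal process $(\tau_i)$ to contain $I$, and let $\mathcal N$ be its number of steps up to $\max I$. Then

$$\mathbb E\hat\jmath=\sum_{i<j}\mathbb P(o+\tau_i<W\ell)\,\mathbb P(\mathcal N\le j-1-i)\ge j-n\,\mathbb P\big(\tau_n\ge(W-1)\ell\big)-\mathbb E\mathcal N.\tag{15}$$

A gap of length $t$ takes on average $\sum_{r=1}^tu_ru_{t-r}/u_t\lesssim N(t)\lesssim1+tu_t$ steps. The random chain has on average at most $\mathcal Uw_t^2$ such gaps. Hence
$$\mathbb E\mathcal N\lesssim\mathcal U\big(1+R^2w_R^3/\sigma\big).$$
Since $1=\sum_{t\le R}w_t^2\lesssim R^{1.1}w_R^2$, the second term in parentheses is $\gtrsim1$. Thus $\mathbb E\mathcal N\lesssim ARu_R\lesssim A\Gamma^{-0.45}n$. Combining (13), (14) and (15) proves the lemma. ∎

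Now use $k$ blocks of $2n$ input symbols. Each block carries an independent uniform message $M_i\in\{1,\dots,M\}$, where $M\le n$. It consists of $M_i\lfloor n/M\rfloor$ zeros followed by independent uniform symbols.

Give the receiver the coarse boundaries $Z_i=\lfloor\tau_{2ni}/\ell\rfloor$. By (3) and (13), each increment has entropy at most a constant $H_0(q,\kappa)$. This constant does not depend on $M,W,A$ or $\Gamma$.

To decode block $i$, take the output in $[\ell Z_i,\ell Z_{i+1})$, append fresh uniform symbols, and compute $\hat\jmath$. By (13), with probability at least $9/10$ the second halves of this block and of the previous block each span at least $\ell$ positions. On this event the extracted piece contains the whole run of block $i$ and no part of another block's run. Given the gaps and messages, it then has the same law as in Lemma 12. Its offset depends only on earlier gaps.

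Choose the constants in the following order:

1. Choose $M$ with $\frac45\log M\ge H_0+1+\log2$.
2. Choose $W$, then $A$, then $\Gamma$, so that Lemma 12, with $\Gamma^{2\beta-1}$ replaced by $2$, bounds the mean squared error by $n^2/(160M^2)$. Since $n\gtrsim\Gamma^{0.45}$, we can also ensure $n\ge M$.
3. Choose $\beta\in(1/2,0.55]$ with $\Gamma^{2\beta-1}\le2$.

The possible run lengths are at least $n/(2M)$ apart. By Chebyshev's inequality, each message is decoded with error probability at most $1/10+1/10$. Fano's inequality and independence of the messages give
$$I(X^{2nk};Y)\ge k\big(\tfrac45\log M-\log2-H_0\big)\ge k.$$
By Lemma 4, $C\ge1/(2n)\gtrsim1/(\Gamma N(R))$, and $\Gamma$ depends only on $q$ and $\kappa$.

### C. Converse

Return to the original $\theta$ and $R$. For $\lambda>0$, put $u_t^\lambda=\sum_{i\ge1}e^{-\lambda i}\mathbb P(\tau_i=t)$. If $I=\{t_1<\dots<t_r\}$ consists of positive integers and $t_0=0$, then
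$$\mathbb P(I\subset\tau)\le e^{\lambda n}\prod_lu^\lambda_{t_l-t_{l-1}}.$$
Consequently,
$$\mathbb E(1+\sigma^2)^{|\tau\cap\tau'|}=(1+\sigma^2)\sum_I\sigma^{2|I|}\mathbb P(I\subset\tau)^2\le qe^{2\lambda n}\sum_{r\ge0}\Big(\sigma^2\sum_t(u_t^\lambda)^2\Big)^r.$$
By Lemma 5, $C\le2\lambda$ whenever $\sigma^2\sum_t(u_t^\lambda)^2<1$.

If $R=\infty$, every $\lambda>0$ qualifies, so $C=0$. If $R=1$, use $C\le\log q$. Otherwise, since $\sum_tu_t^\lambda\le1/\lambda$,
$$\sum_{t\ge R/2}(u_t^\lambda)^2\lesssim u_R/\lambda,\qquad\text{whereas}\qquad\sum_{R/2\le t<R}u_t^2\gtrsim Ru_R^2.$$
Taking $\lambda$ to be a large constant times $1/(Ru_R)$ gives $\sigma^2\sum_t(u_t^\lambda)^2<\sigma^2\sum_{1\le t<R}u_t^2\le1$. With (10), this completes the proof of **Theorem 3**. ∎

### D. Repeated Pareto Bursts

We first verify (2). The output is a sequence of independent pieces, each a transmitted symbol with probability $1-\alpha$ and a burst otherwise. If $v$ is the renewal sequence of the piece length $J$, then $u_t=(1-\alpha)v_{t-1}$. The tail of $J$ is log-convex, so $v$ is nonincreasing.

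Put $\mu(t)=\mathbb E\min(J,t)=1+\alpha\sum_{j=2}^tj^{-\gamma}$. For $\gamma\ge1-\beta$, comparison with an integral gives $\mu(t)\le3(t/s)^\beta\mu(s)$ for $s\le t$. Applying (4) at $t$ and $200t$, and using monotonicity, we obtain
$$\frac1{200\mu(t)}\le v_{t-1}\le\frac2{\mu(t)}.$$
Thus (2) holds with $\kappa=1200$ for all $\alpha<1$. Take $\gamma_0=1-\beta(q,1200)$.

For fixed $\gamma\in(\gamma_0,1)$ and $\alpha$ bounded away from zero, $u_t\asymp(1-\alpha)t^{\gamma-1}$. If $\gamma\ge1/2$, then $\sum u_t^2=\infty$, so $C>0$. If $\gamma>1/2$, then as $\alpha\uparrow1$ we have $R\asymp(1-\alpha)^{-2/(2\gamma-1)}$ and $N(R)\asymp(1-\alpha)R^\gamma$. This proves part 3.

For part 1, put $\rho=\alpha/(1-\alpha)$ and $\Omega(z)=\sum_{j\ge0}(j+1)^{-\gamma}z^j$. The generating function of $(u_t)_{t\ge1}$ is $z/[(1-z)(1+\rho\,\Omega(z))]$, so Parseval's identity gives
$$\sum_{t\ge1}u_t^2=\frac1{2\pi}\int_{-\pi}^\pi\frac{d\omega}{|1-e^{i\omega}|^2\,|1+\rho\,\Omega(e^{i\omega})|^2}.$$
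The sequence $(j+1)^{-\gamma}$ is the moment sequence of a probability law on $[0,1]$. Hence $\Omega$ is an average of functions $1/(1-xz)$, and $\operatorname{Re}\Omega\ge1/2$.

For $\gamma<1/2$ the sum is finite. The $\rho$-derivative of the integrand is negative, and its magnitude is at most $2/\rho$ times the integrand. The sum is therefore continuously differentiable with negative derivative, and it decreases from $\infty$ to $0$. This gives the unique root $\alpha_c$. As $\alpha\uparrow\alpha_c$, the definition of $R$ gives $R^{2\gamma-1}\asymp\alpha_c-\alpha$, while $N(R)\asymp R^\gamma$. Part 1 follows.

Finally, let the input be uniform. In the notation of Lemma 5,
$$I(X^n;\tilde Y)\le\log\mathbb EL_X(\tilde Y)=\log\mathbb E\prod_{i,j<n:\ \tau_i=\tau'_j}q\mathbf 1\{X_{i+1}=X_{j+1}\}.$$
The pairs $(i,j)$ define an increasing partial map, which has no cycles other than fixed points. The factors with $i\ne j$ therefore form disjoint paths and average to one. What remains is $\mathbb Eq^{\#\{i<n:\,\tau_i=\tau_i'\}}$. Expanding over sets of coincidence indices shows that this is bounded in $n$ if $(q-1)\sum_{i\ge1}\mathbb P(\tau_i=\tau_i')<1$.

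The characteristic function $\chi$ of $T$ satisfies, for $|\omega|\le\pi$,
$$|\chi(\omega)|^{-2}-1=\big|1+\rho(1-\mathbb Ee^{i\omega B})\big|^2-1\ge2\rho\,\mathbb P\big(\tfrac\pi2\le B|\omega|\le\tfrac{3\pi}2\big)\gtrsim\rho|\omega|^\gamma.$$
For $\gamma<1$, it follows that
$$\sum_{i\ge1}\mathbb P(\tau_i=\tau_i')=\frac1{2\pi}\int_{-\pi}^\pi\frac{d\omega}{|\chi(\omega)|^{-2}-1}\lesssim\frac1\rho.$$
The uniform rate is thus zero for $\alpha$ near one. This proves part 2 and completes **Corollary 2**. ∎

## VI. Conclusions

For rare bursts satisfying the assumptions of Theorem 1, the capacity is determined by which segments are worth locating, and uniform inputs are nearly optimal. For frequent heavy-tailed bursts, uniform inputs can carry no information even though runs of a single symbol carry a positive rate. In both regimes, insertions alone can reduce the capacity to zero.

We located the Pareto threshold asymptotically for small exponents, and exactly for repeated bursts with exponent just below $1/2$. Its location for intermediate exponents remains open, as does the largest $\beta$ for which Theorem 3 holds.

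## References

[1] R. A. Cartwright, "Problems and solutions for estimating indel rates and length distributions," *Mol. Biol. Evol.*, vol. 26, 2009.

[2] R. L. Dobrushin, "Shannon's theorems for channels with synchronization errors," *Probl. Peredachi Inf.*, vol. 3, no. 4, 1967.

[3] R. Con and J. Ribeiro, "Channels with input-correlated synchronization errors," arXiv:2504.14087.

[4] Y. Kanoria and A. Montanari, "Optimal coding for the binary deletion channel with small deletion probability," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[5] B. Tegin and T. M. Duman, "On the capacity of insertion channels for small insertion probabilities," arXiv, Apr. 2025. Extended version: arXiv:2411.14771.

[6] R. Con, D. Doron and J. Ribeiro, "The insertion list-decoding capacity and an improved bound on the deletion list-decoding capacity," arXiv:2607.03989.

[7] R. Jeong and F. Pernice, "The random subsequence model and uniform codes for the deletion channel," arXiv:2604.07234.

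[8] M. Khoshnevisan and J. N. Laneman, "Intermittent communication," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[9] A. Tchamkerten, V. Chandar and G. Wornell, "Communication under strong asynchronism," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[10] I. Shomorony and A. Vahid, "Torn-paper coding," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[11] B. Derrida and M. Retaux, "The depinning transition in presence of disorder: a toy model," *J. Stat. Phys.*, vol. 156, 2014.

[12] Y. Hu, B. Mallein and M. Pain, "An exactly solvable continuous-time Derrida–Retaux model," *Commun. Math. Phys.*, vol. 375, 2020.

[13] M. Harris and M. Keane, "Random coin tossing," *Probab. Theory Related Fields*, vol. 109, 1997.

[14] D. A. Levin, R. Pemantle and Y. Peres, "A phase transition in random coin tossing," *Ann. Probab.*, vol. 29, 2001.

[15] M. Birkner, "A condition for weak disorder for directed polymers in random environment," *Electron. Commun. Probab.*, vol. 9, 2004.

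[16] Q. Berger and H. Lacoin, "Pinning on a defect line: characterization of marginal disorder relevance and sharp asymptotics for the critical point shift," arXiv:1503.07315.

[17] Q. Berger, F. Caravenna and N. Turchi, "Strong disorder for Stochastic Heat Flow and 2D directed polymers," arXiv:2508.02478.

[18] F. Caravenna, R. Sun and N. Zygouras, "On the moments of the (2+1)-dimensional directed polymer and stochastic heat equation in the critical window," *Commun. Math. Phys.*, vol. 372, 2019.

[19] Q. Berger and S. Nakajima, "Sharp behavior of the free energy for the two-dimensional directed polymer model," arXiv:2605.30707.

[20] T. Kaluza, "Über die Koeffizienten reziproker Potenzreihen," *Math. Z.*, vol. 28, 1928.
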